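\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\lev}{lev}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{How Much Do Rank Oracles Help\\ in Repairing a Maximum-Weight Matroid Basis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-oracle model of Eberle et al.\ (NeurIPS 2024), an algorithm computes a maximum-weight basis of a matroid using an expensive \emph{clean} oracle and a free but unreliable \emph{dirty} one. They ask how far their guarantees can be improved when the clean oracle reports ranks. We determine the optimal number of clean calls up to a universal constant factor, for every weight function, every dirty basis and all bounds on the errors, in the worst case over general matroids with these parameters. The lower bound holds for randomized algorithms, and a deterministic polynomial-time algorithm matches it.

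The answer depends on the ties among the weights. With distinct weights, $\eta$ errors among $m$ elements cost $\Theta(\eta\log(2m/\eta))$ calls, and a deterministic algorithm can be forced to make $0.69n$ calls on $n$ elements even if no dirty rank is off by more than one. With unit weights, the same errors are cheaper by a factor $\Theta(\log(\eta+1))$. Moreover, some basis of any matroid can be found deterministically with $(2+o(1))n/\log_2 n$ rank queries and no dirty oracle.
\end{abstract}

\section{Introduction}

We study the limits of \emph{rank oracles} in the two-oracle model for matroid optimization of Eberle, Hommelsheim, Lindermayr, Liu, Megow and Schl\"oter~\cite{EHLLMS}.

The task is to compute a maximum-weight basis of a matroid $\cM$ of rank $r$ on $n$ elements with known weights. The matroid is accessible only through an expensive \emph{clean} oracle. A \emph{dirty} oracle gives free access to a second matroid $\cM_d$ of rank $r_d$, which may or may not resemble $\cM$. Its quality is measured by the numbers $\eta_A$ and $\eta_R$ of additions and removals that turn a maximum-weight dirty basis $B_d$ into a clean one. For a clean \emph{independence} oracle, Eberle et al.\ give an algorithm with $n-r+O(1+\eta_A+\eta_R\log r_d)$ calls, together with lower bounds.

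A rank oracle returns the size of a largest independent subset of the queried set. In a graph, this amounts to counting the components of a subgraph. For unit weights, Eberle et al.\ show that
\begin{equation}\label{eq:old}
\min\bigl\{\,n+1,\ 2+\eta_R\lceil\log r_d\rceil+\min\{\eta_A\lceil\log(n-r_d)\rceil,\ n-r_d\}\bigr\}
\end{equation}
clean rank calls suffice. They ask whether the dependence on the errors can be improved, whether the worst-case bound can be improved, and whether ranks help in the weighted problem~\cite[Section~4.1]{EHLLMS}. They also state, without proof, that $n$ rank calls are needed in the worst case if there is no dirty oracle~\cite[Section~1.1]{EHLLMS}.

A rank can carry $\log n$ bits, while the algorithm behind~\eqref{eq:old} extracts essentially one bit per call. Thus, counting arguments leave a logarithmic gap. We close this gap for every weight function. Both of its ends occur, and the ties among the weights decide where in between the truth lies.

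\subsection{Our results}

All logarithms are binary, and $x\log(y/x)$ is read as $0$ for $x=0$. Our bounds involve two quantities. For the first, list the ground set $E$ by non-increasing weight, putting elements of $B_d$ first among ties. Let $\kappa$ be the number of maximal runs of consecutive elements outside $B_d$. It is at most $n-r_d$ and at most the number of distinct weights.

For the second, let
\[
\varphi(m,d)=\frac{d\log(2m/d)}{\log(d+1)}\quad\text{for }1\le d\le m,\qquad \varphi(m,0)=0 .
\]
Suppose that $X\subseteq E$ splits into $\ell$ nonempty classes of equal weight, of sizes $m_1,\dots,m_\ell$. We define
\begin{equation}\label{eq:psi}
\Psi(X,\eta)=\max\Bigl\{\,s\log\frac{2\ell}{s}+\sum_{j=1}^{\ell}\varphi(m_j,d_j)\Bigr\},
\end{equation}
where the maximum is over integers $0\le d_j\le m_j$ with $\sum_j d_j\le\eta$, and $s$ is the number of nonzero~$d_j$. The first term pays for finding the classes that contain errors, and the second for repairing them.

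\begin{enumerate}
\item \textbf{Lower bound:} Fix any weights, any $B_d\subseteq E$ and any integers $a,b\ge0$. Every bounded-error randomized algorithm makes
\[
\Omega\bigl(1+\kappa+\Psi(E\setminus B_d,a)+\Psi(B_d,b)\bigr)
\]
clean rank calls in expectation on some instance with maximum-weight dirty basis $B_d$ and errors $\eta_A\le a$ and $\eta_R\le b$ (Theorem~\ref{thm:lower}).

\item \textbf{Matching algorithm:} A deterministic polynomial-time algorithm attains this bound with $a=\eta_A$ and $b=\eta_R$, up to a constant factor and without knowing the errors. If $B_d$ is already optimal, it stops after $\kappa+1$ calls (Theorem~\ref{thm:upper}).
\end{enumerate}

Together, these answer all three questions. We point out the following special cases.

\begin{enumerate}
\setcounter{enumi}{2}
\item \textbf{Distinct weights:} For $\eta_A\le(n-r_d)/2$ and $\eta_R\le r_d/2$, the optimal deterministic bound is
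\[
\eta_A\log\frac{n-r_d}{\eta_A}+\eta_R\log\frac{r_d}{\eta_R}\ \pm\ O(1+\kappa+\eta_A+\eta_R)
\]
(Proposition~\ref{prop:distinct} and Theorem~\ref{thm:upper}). So ranks replace the term $n-r$ by $O(\kappa)$, but each error still costs a binary search. Further, deterministic algorithms need $0.69n$ calls in the worst case even if clean and dirty ranks differ by at most one on every set (Proposition~\ref{prop:fib}).

\item \textbf{Unit weights:} The optimal bound is $\Theta(1+\varphi(n-r_d,\eta_A)+\varphi(r_d,\eta_R))$ (Corollary~\ref{cor:cases}). This is a constant number of calls per error when both errors are $n^{\Omega(1)}$. The same algorithm never makes more than $(2+o(1))n/\log n$ calls. Hence, the statement that $n$ rank calls are necessary does not hold for finding an arbitrary basis.

\item \textbf{Robustness:} If the weight classes of $E$ have sizes $n_1,\dots,n_L$, then the optimal worst-case number of calls, with or without a dirty oracle, is $\Theta\bigl(\sum_j n_j/\log(n_j+1)\bigr)$ (Corollary~\ref{cor:cases}).
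\end{enumerate}

\subsection{Further related work}

\noindent\textbf{Two oracles and matroid oracles.\ }
The model is part of the study of algorithms with predictions~\cite{MV}; Bai and Coester~\cite{BC} use clean and dirty comparisons for sorting. Banihashem et al.~\cite{BHJM} prove lower bounds for finding a basis when an independence query costs its size. We know of no earlier improvement of~\eqref{eq:old}, and of no earlier classical algorithm that finds a basis of every matroid with $o(n)$ rank queries.

\medskip
\noindent\textbf{Coin weighing.\ }
The matroid $(E,2^Z)$ has rank function $S\mapsto|S\cap Z|$, so finding its basis is the coin-weighing problem~\cite{ER}. Counting shows that deterministic algorithms need $n/\log(n+1)$ queries. Lindstr\"om~\cite{Lin65} and Cantor and Mills~\cite{CM} show that $(2+o(1))n/\log n$ suffice. For $|Z|=d$, Bshouty~\cite{Bsh} gives an efficient algorithm with $O(\varphi(n,d))$ queries. For unit weights, our lower bound is essentially the usual counting bound, and the new fact is that arbitrary matroids meet it. Running many searches at once by coin weighing is an established technique~\cite{GK,Bsh}. Closest to our setting, Chakrabarty and Liao~\cite{CL} use coin weighing to learn partition matroids from rank queries, and they identify the non-linearity of the rank function as the main obstacle to going further.

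\medskip
\noindent\textbf{Other ingredients.\ }
To find sets on which the rank is additive, we combine two ideas from submodular maximization: decreasing thresholds~\cite{BV} and lazy evaluation~\cite{Min}. Our hard instances belong to the classical family of nested matroids~\cite{Oxl}, and they can also be described as free products in the sense of Crapo and Schmitt~\cite{CS}.

\subsection{Preliminaries}\label{sec:pre}

\noindent\textbf{Matroids.\ }
We write $r(\cdot)$ for the rank function and $r(S\mid C)=r(S\cup C)-r(C)$. By submodularity, $r(S\mid C)$ is non-increasing in $C$. For disjoint $S$ and $C$, the minor $\cM[S\mid C]$ has ground set $S$ and rank function $r(\cdot\mid C)$. Once $r(C)$ is known, a query to this minor costs one call. In an ordered partition of $E$, the \emph{marginal} of a part $S$ is $r(S\mid C)$, where $C$ is the union of the earlier parts. Disjoint sets $Y_1,\dots,Y_t\subseteq E\setminus C$ are \emph{skew over $C$} if $r(\bigcup_iY_i\mid C)=\sum_i r(Y_i\mid C)$.

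Let $E\ne\emptyset$, let $E_1,\dots,E_L$ be its weight classes by decreasing weight, and let $P_j=E_1\cup\dots\cup E_j$ with $P_0=\emptyset$. In the list that defines $\kappa$, let $F_i$ be the prefix ending with the $i$th run outside $B_d$. By the tie-breaking rule, every $F_i$ is one of the sets $P_j$. We use four standard facts~\cite{Edm,Oxl}.
\begin{itemize}
\item[(F1)] Let $S_1,\dots,S_t$ be disjoint, and let $B_i$ be a basis of $\cM[S_i\mid S_1\cup\dots\cup S_{i-1}]$. Then $B_1\cup\dots\cup B_i$ is a basis of $S_1\cup\dots\cup S_i$ for every $i$.
\item[(F2)] An independent set $B$ is a maximum-weight basis if and only if $|B\cap P_j|=r(P_j)$ for all $j$.
\item[(F3)] The complements of the bases are the bases of the dual matroid, whose rank function is $S\mapsto|S|-r(E)+r(E\setminus S)$.
\item[(F4)] If $Y_1,\dots,Y_t$ are skew over $C$, then so are arbitrary subsets $S_i\subseteq Y_i$.
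\end{itemize}

\noindent\textbf{Error measure.\ }
Let $\cB^*$ and $\cB_d^*$ be the sets of maximum-weight bases of $\cM$ and $\cM_d$. The errors of~\cite{EHLLMS} are
\[
\eta_A=\max_{D\in\cB_d^*}\min_{B\in\cB^*}|B\setminus D|,\qquad
\eta_R=\max_{D\in\cB_d^*}\min_{B\in\cB^*}|D\setminus B| .
\]

\noindent\textbf{Requirements on algorithms.\ }
An algorithm knows the weights, all of $\cM_d$, and a basis $B_d\in\cB_d^*$. A \emph{call} is a query to the rank oracle of $\cM$. The output must be correct on every instance, whatever its errors are. For deterministic algorithms, this is the certificate requirement of~\cite{EHLLMS}. A randomized algorithm must be correct with probability at least $2/3$ on every instance.

\subsection{Discussion of the model}

\noindent\textbf{The sense in which the bounds are tight.\ }
We fix the weights, the dirty basis and bounds on the errors, and take the worst case over all pairs $(\cM,\cM_d)$ with these parameters. A particular dirty matroid can be easier; Section~\ref{sec:future} gives an example. We make no claim of tightness for subclasses such as graphic matroids.

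\medskip
\noindent\textbf{Use of the dirty oracle.\ }
Our algorithm uses only the set $B_d$. It can therefore be run without a dirty oracle by taking $B_d=\emptyset$. The savings inside a weight class are asymptotic, and we have not optimized the large lower-order terms.

\subsection{Organization of the paper}

Section~\ref{sec:warm} introduces the hard instances and applies them where simple counting suffices. Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:future} discusses open directions. A known weighing scheme and the evaluation of $\Psi$ in special cases are proved in the appendix.

\section{Warm-up: lower bounds from nested matroids}\label{sec:warm}

All our hard instances are given by capacities on a chain of sets. Their rank function is a minimum of simple terms, and this limits what a single answer reveals. We recall the standard formula.

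\begin{lemma}\label{lem:chain}
Let $\emptyset=G_0\subseteq G_1\subseteq\dots\subseteq G_t\subseteq E$, and let $c_0=0$ and $c_1,\dots,c_t\ge0$ be integers. The sets $I$ with $|I\cap G_i|\le c_i$ for all $i$ are the independent sets of a matroid with rank function
\[
r(S)=\min_{0\le i\le t}\bigl(c_i+|S\setminus G_i|\bigr).
\]
\end{lemma}

\begin{proof}
Every term bounds the size of an independent subset of $S$. Let $I$ be a maximal independent subset of $S$, and let $i$ be the largest index with $|I\cap G_i|=c_i$. Each element of $S\setminus I$ lies in a set whose capacity is exhausted, and hence in $G_i$. So $|I|=c_i+|S\setminus G_i|$. Thus, all maximal independent subsets of $S$ have the stated size, which also shows that the system is a matroid.
\end{proof}

\subsection{The cost of a perfect dirty oracle}

\begin{lemma}\label{lem:kappa}
For all weights and every $B_d\subseteq E$, there is an instance with $\cM=\cM_d$ and $B_d\in\cB_d^*$ on which every deterministic algorithm makes at least $\max\{1,\kappa\}$ calls, and every randomized algorithm makes at least $\max\{1,\kappa\}/3$ calls in expectation.
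\end{lemma}

\begin{proof}
Assume first that $\kappa\ge1$. Let $\cM_0=\cM_d$ be given by the chain $F_1,\dots,F_\kappa$ with capacities $c_i=|B_d\cap F_i|$. The set $B_d$ is independent. An element of the $i$th run outside $B_d$ is spanned by $B_d\cap F_i$, all of whose elements precede it. Hence the greedy algorithm returns $B_d$, and $B_d\in\cB_d^*$.

Let $\cM_i$ arise from $\cM_0$ by increasing $c_i$ by one. The rank of $F_i$ then rises from $c_i$ to $c_i+1$. Indeed, $c_j\ge c_i+1$ for $j>i$, since consecutive runs are separated by an element of $B_d$. For $j<i$, we have $c_j+|F_i\setminus F_j|\ge c_i+1$, where $F_0=\emptyset$, since $F_i\setminus F_j$ contains an element outside $B_d$. By (F2), $\cM_0$ and $\cM_i$ have no common maximum-weight basis.

Say that a query \emph{detects} $i$ if its ranks in $\cM_0$ and $\cM_i$ differ. This requires $i$ to be the unique minimizer in Lemma~\ref{lem:chain} for $\cM_0$. So each query detects at most one index. A deterministic algorithm running on $\cM_0$ must detect all of them. Suppose that a randomized algorithm running on $\cM_0$ detects $i$ with probability $p_i$. On $\cM_i$, with the same dirty matroid, it then outputs a maximum-weight basis of $\cM_0$ with probability at least $2/3-p_i$. Thus $p_i\ge1/3$, and we sum over $i$.

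If $\kappa=0$, then $B_d=E$. The same argument applies with the free matroid as $\cM_0$ and the matroid of rank zero as the only alternative.
\end{proof}

\subsection{Hiding errors in windows}

For $Z\subseteq E$, let $\cN_Z$ be given by the chain $G_j=P_{j-1}\cup(E_j\setminus Z)$ with capacities $|Z\cap P_{j-1}|$, for $j=1,\dots,L$. By Lemma~\ref{lem:chain}, its rank function is
\begin{equation}\label{eq:rz}
r_Z(S)=\min_{1\le j\le L}\Bigl(|Z\cap S^{(j)}|+|S\setminus P_j|\Bigr),
\qquad\text{where } S^{(j)}=P_{j-1}\cup(S\cap E_j).
\end{equation}
The term $|S|$ for $j=0$ is omitted because it is at least the term for $j=1$.

\begin{lemma}\label{lem:unique}
The set $Z$ is the unique maximum-weight basis of $\cN_Z$.
\end{lemma}

\begin{proof}
The set $Z$ respects all capacities, and the $j$th term of~\eqref{eq:rz} gives $r_Z(P_j)\le|Z\cap P_j|$. So $Z$ is a maximum-weight basis by (F2). Any maximum-weight basis $B$ has $|B\cap P_{j-1}|=|Z\cap P_{j-1}|$, which exhausts the capacity of $G_j$. Hence $B$ avoids $E_j\setminus Z$ for all $j$, and $B=Z$.
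\end{proof}

This already shows that a very accurate dirty rank oracle may save little.

\begin{proposition}\label{prop:fib}
For distinct weights, there is a dirty matroid for which every deterministic algorithm makes at least $0.69n$ calls on some $\cM$, where the ranks in $\cM$ and $\cM_d$ differ by at most one on every set.
\end{proposition}

\begin{proof}
Let $B_d$ consist of the elements in even positions, and let $\cM_d=\cN_{B_d}$. Consider all $Z$ with $x_j:=|Z\cap P_j|-\lfloor j/2\rfloor\in\{0,1\}$ for all $j$. As $S^{(j)}\in\{P_{j-1},P_j\}$, equation~\eqref{eq:rz} gives $r_{B_d}(S)\le r_Z(S)\le r_{B_d}(S)+1$. So each call has at most two possible answers.

These sets $Z$ correspond bijectively to the binary sequences with $x_1\ge x_2\le x_3\ge\cdots$. Flipping the odd coordinates gives the sequences without two consecutive ones. Their number is a Fibonacci number, and it is at least $((1+\sqrt5)/2)^n>2^{0.69n}$. By Lemma~\ref{lem:unique}, the matroids $\cN_Z$ all require different outputs.
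\end{proof}

To control the errors for an arbitrary $B_d$, we fix the number of errors in each of several ranges of weights.

\begin{definition}
A \emph{window system} consists of sets $W_1,\dots,W_t\subseteq E$, where $t\ge1$, and integers $1\le d_i\le|W_i|$. Each $W_i$ lies in $B_d$ or in $E\setminus B_d$. For $i<i'$, all elements of $W_i$ are strictly heavier than all elements of $W_{i'}$. An \emph{instance} of the system is obtained by choosing sets $Y_i\subseteq W_i$ with $|Y_i|=d_i$ and putting
\[
\cM_d=\cN_{B_d},\qquad \cM=\cN_Z,\qquad Z=B_d\mathbin{\triangle}(Y_1\cup\dots\cup Y_t).
\]
\end{definition}

By Lemma~\ref{lem:unique}, a correct output determines all $Y_i$. Moreover, $\eta_R$ is the sum of the $d_i$ over the windows inside $B_d$, and $\eta_A$ is the sum over the other windows. The next lemma is the key property of the construction.

\begin{lemma}\label{lem:deficit}
Fix a window system. For every $S\subseteq E$ there is an integer $u(S)$, independent of the sets $Y_i$, such that the \emph{deficit} $\Delta(S)=u(S)-r_Z(S)$ has the following properties.
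\begin{enumerate}
\item[(i)] $0\le\Delta(S)\le\max_i d_i$.
\item[(ii)] For every $\delta\ge0$, there is a function of $S$ and $(Y_i: d_i>\delta)$ that equals $\Delta(S)$ whenever $\Delta(S)>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a set \emph{splits} a window if it contains some but not all of its elements. Since $P_{j-1}\subseteq S^{(j)}\subseteq P_j$, no element outside $S^{(j)}$ is strictly heavier than an element inside. Hence $S^{(j)}$ splits at most one window. Call it $W_{i(j)}$, and put $i(j)=1$ if there is none. A window that is not split contributes a fixed amount to $|Z\cap S^{(j)}|$. Therefore, the $j$th term $t_j$ of~\eqref{eq:rz} equals a constant plus or minus $|Y_{i(j)}\cap S^{(j)}|$.

Let $u_j$ be the maximum of $t_j$ over all instances, so that $u_j-d_{i(j)}\le t_j\le u_j$. Put $u(S)=\min_j u_j$. Then
\[
\Delta(S)=\max_j\,(u(S)-t_j)\ge0
\qquad\text{and}\qquad
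u(S)-t_j\le d_{i(j)}\ \text{ for all }j .
\]
This gives (i). If $\Delta(S)>\delta$, then the maximum may be restricted to the indices $j$ with $d_{i(j)}>\delta$. This gives (ii).
\end{proof}

\begin{proposition}\label{prop:distinct}
Let the weights be distinct, let $B_d\subseteq E$ have size $r_d$, and let $0\le a\le(n-r_d)/2$ and $0\le b\le r_d/2$ be integers. Every deterministic algorithm makes at least
\[
a\log\frac{n-r_d}{4a}+b\log\frac{r_d}{4b}
\]
calls on some instance with $B_d\in\cB_d^*$, $\eta_A=a$ and $\eta_R=b$.
\end{proposition}

\begin{proof}
We may assume $a+b\ge1$. Take the shortest prefix of the weight order that contains at least half of one of the sets $B_d$ and $E\setminus B_d$. The remaining suffix contains at least half of the other set. Using one side for each set, we form a window system with $a$ windows of size $\lfloor(n-r_d)/(2a)\rfloor$ outside $B_d$ and $b$ windows of size $\lfloor r_d/(2b)\rfloor$ inside $B_d$. Put $d_i=1$ for all $i$.

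By Lemma~\ref{lem:deficit}(i), each call has at most two possible answers. There are $\prod_i|W_i|$ instances, all with different outputs. The claim follows since $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
\end{proof}

\section{A lower bound for arbitrary weights}\label{sec:lower}

With ties, one window may have to hold many errors. Counting answers then divides the total information by $\log(1+\max_i d_i)$. This is too weak, since a single window with many errors would make all other windows look cheap.

We show instead that the costs of the windows add up. The reason is Lemma~\ref{lem:deficit}(ii). A small deficit carries few bits. A large deficit may carry many, but apart from the fact that it is large, these bits concern only windows with many errors. We apply this observation at all scales simultaneously.

\begin{lemma}\label{lem:sum}
Suppose that a randomized algorithm makes at most $Q$ calls in expectation on every instance of a window system. Then
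\[
\Lambda:=\sum_{i=1}^t\frac{\log\binom{|W_i|}{d_i}}{\log(d_i+1)}\ \le\ 96Q+4 .
\]
\end{lemma}

\begin{proof}
Choose the sets $Y_i$ independently and uniformly at random. Abort the algorithm if it attempts more than $q=\lfloor6Q\rfloor$ calls. By Markov's inequality, it still succeeds with probability at least $1/2$. We fix its random bits and pad it with queries to $\emptyset$. This yields a deterministic algorithm that makes exactly $q$ calls and succeeds with probability at least $1/2$ over the choice of the $Y_i$. Let $\Delta_1,\dots,\Delta_q$ be the deficits of its queries.

The \emph{level} $\lev(x)$ of an integer $x\ge0$ is the least integer $h\ge0$ with $x<2^{2^h}$. Note that
\begin{equation}\label{eq:level}
2^{\lev(d)}\le2\log(d+1)\qquad\text{for all }d\ge1 .
\end{equation}
For $h\ge0$, let $U_h=(Y_i:\lev(d_i)\le h)$ and $V_h=(Y_i:\lev(d_i)>h)$. Let $\Delta_k^h$ be $\Delta_k$ if $\lev(\Delta_k)\le h$, and a special symbol $*$ otherwise.

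First, we bound the entropies $H(\Delta_k^h)$ from below. Given $V_h$ and $\Delta_1^h,\dots,\Delta_q^h$, we can replay the algorithm. Indeed, the first $k-1$ answers determine the $k$th query. If $\Delta_k^h\ne*$, then we know its deficit. Otherwise, we obtain the deficit from $V_h$ by Lemma~\ref{lem:deficit}(ii) with $\delta=2^{2^h}-1$. In both cases we obtain the answer. Hence we can recover $U_h$ with probability at least $1/2$. As $U_h$ is uniform, Fano's inequality~\cite{CT} gives
\[
H(U_h\mid V_h,\Delta_1^h,\dots,\Delta_q^h)\le1+\tfrac12H(U_h).
\]
Since $U_h$ and $V_h$ are independent, it follows that $\sum_kH(\Delta_k^h)\ge\frac12H(U_h)-1$. We multiply by $2^{-h}$, sum over $h\ge0$, and use~\eqref{eq:level} to get
\begin{equation}\label{eq:below}
\sum_{k=1}^q\sum_{h\ge0}2^{-h}H(\Delta_k^h)\ \ge\ \sum_{i=1}^t2^{-\lev(d_i)}\log\binom{|W_i|}{d_i}-2\ \ge\ \frac{\Lambda}{2}-2 .
\end{equation}

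Second, we bound the same sum from above, using a prefix-free code. Encode $*$ by the bit $0$. Encode an integer of level $g$ by $g+1$ ones, a zero, and its binary expansion with $2^g$ bits. This word has length $g+2+2^g\le3\cdot2^g$. Entropy is at most the expected code length. So, with the random variable $g=\lev(\Delta_k)$,
\[
\sum_{h\ge0}2^{-h}H(\Delta_k^h)\ \le\ \mathbb{E}\Bigl[\,\sum_{h<g}2^{-h}+\sum_{h\ge g}2^{-h}\cdot3\cdot2^g\Bigr]\ \le\ 8 .
\]
Together with~\eqref{eq:below}, we conclude that $\Lambda\le16q+4\le96Q+4$.
\end{proof}

Choosing one window system for each term of~\eqref{eq:psi} gives our main lower bound.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all weights, every $B_d\subseteq E$ and all integers $a,b\ge0$. Every randomized algorithm makes at least
\[
c\cdot\bigl(1+\kappa+\Psi(E\setminus B_d,a)+\Psi(B_d,b)\bigr)
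\]
calls in expectation on some instance with $B_d\in\cB_d^*$, $\eta_A\le a$ and $\eta_R\le b$.
\end{theorem}

\begin{proof}
Let $Q$ be the largest expected number of calls on such an instance. Lemma~\ref{lem:kappa} gives $1+\kappa\le6Q$. It thus suffices to prove $\Psi(X,\eta)=O(Q+1)$ for $(X,\eta)=(E\setminus B_d,a)$ and for $(X,\eta)=(B_d,b)$. Fix a maximizer $d_1,\dots,d_\ell$ in~\eqref{eq:psi}. We may assume $s\ge1$. Both systems below have all windows inside $X$ and at most $\eta$ errors in total, so Lemma~\ref{lem:sum} applies to them with this $Q$.

Consider the term $s\log(2\ell/s)$. It equals $1$ if $\ell=1$. Otherwise, let $s'=\min\{s,\lfloor\ell/2\rfloor\}\ge s/3$ and $y=\lfloor\ell/s'\rfloor\ge2$. Form $s'$ windows, each consisting of $y$ consecutive classes of $X$ and holding one error. As $y^3\ge4y\ge2\ell/s$, we obtain
\[
96Q+4\ \ge\ s'\log y\ \ge\ \frac s9\log\frac{2\ell}{s}.
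\]

Next, consider $\sum_j\varphi(m_j,d_j)$. The classes with $m_j=1$ contribute at most $s\le s\log(2\ell/s)$, which we have just bounded. Make every class with $m_j\ge2$ and $d_j\ge1$ a window with $d_j'=\min\{d_j,\lfloor m_j/2\rfloor\}\ge d_j/3$ errors. Since $m_j/d_j'\ge2$,
\[
\log\binom{m_j}{d_j'}\ \ge\ d_j'\log\frac{m_j}{d_j'}\ \ge\ \frac{d_j'}{2}\log\frac{2m_j}{d_j'}\ \ge\ \frac{d_j}{6}\log\frac{2m_j}{d_j}.
\]
Also $\log(d_j'+1)\le\log(d_j+1)$. By Lemma~\ref{lem:sum}, these classes contribute at most $6(96Q+4)$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

To meet the lower bound, we have to extract many bits per call inside a weight class. We first do this for an unweighted matroid and then reduce the weighted problem to this case.

\subsection{Computing an unweighted basis}\label{sec:basis}

By (F4), one call returns the sum of the answers to separate queries inside skew sets. Such sums can be taken apart by the following lemma. It is Lindstr\"om's construction~\cite{Lin71} for unknowns with different ranges, as considered by Bshouty~\cite{Bsh}. We include a proof of this form in Appendix~\ref{app}.

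\begin{lemma}\label{lem:weigh}
Let $x_1,\dots,x_t$ be unknown integers with $0\le x_i<2^{\beta_i}$ for known integers $\beta_i\ge1$, and let $\beta=\sum_i\beta_i$. For every integer $p\ge1$, all $x_i$ can be recovered deterministically from at most $2\beta/p+2^p$ subset sums, in time polynomial in $\beta$ and $2^p$.
\end{lemma}

A matroid need not have a large family of skew sets. The key observation is that any partition into blocks can be cheaply reordered so that it consists of few such families, each skew over what precedes it. The greedy order by largest marginal has this property, but keeping all marginals up to date is too expensive. We therefore first sort the blocks coarsely into batches. Inside a batch, the marginals can drop only by a small amount on average, so exact updates become affordable.

\begin{lemma}\label{lem:layers}
Let the ground set of a matroid of rank $\rho$ be partitioned into $N$ blocks. Let $u,\delta\ge1$ be integers and $\theta=u\delta$. With at most $(u+\delta+2)N$ calls, we can order the blocks and compute their marginals such that the following holds. The order begins with at most $\rho/\theta$ \emph{heavy} blocks. The remaining blocks are divided into at most $(u+1)(\theta+1)$ consecutive \emph{layers}, and the blocks of each layer are skew over the union of all blocks before that layer.
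\end{lemma}

\begin{proof}
We always know the rank of the union of the blocks selected so far. So evaluating the current marginal of a block costs one call.

\emph{Batches.} For $t=0,\dots,u$, scan the unselected blocks, and select each one whose current marginal exceeds $\theta-t\delta$. The blocks selected in scan $t$ form batch $t$, and those never selected form batch $u+1$. This takes at most $(u+1)N$ calls. The heavy blocks are those of batch $0$, and there are at most $\rho/\theta$ of them.

Consider a batch $t\ge1$. Let $N_t$ be its number of blocks, $T$ their union, and $C$ the union of the earlier batches. Put $\tau=\theta-(t-1)\delta$. Every block $Y$ of the batch was rejected in scan $t-1$, so $r(Y\mid C)\le\tau$. Summing the marginals at the times of selection gives
\begin{equation}\label{eq:batch}
r(T\mid C)\ge(\tau-\delta)N_t .
\end{equation}
This also holds for $t=u+1$, where $\tau=0$.

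\emph{Reordering a batch.} Start again from $C$, and give every block of the batch the label $\tau$. Repeatedly evaluate the current marginal of an unselected block with the largest label. If the marginal equals the label, select the block. Otherwise, lower the label to the marginal. By submodularity, labels are always upper bounds on the current marginals. Every call selects a block or lowers a label by at least one. The final labels sum to $r(T\mid C)$, so their total decrease is at most $\delta N_t$ by~\eqref{eq:batch}. Hence we use at most $(1+\delta)N_t$ calls. Reordering does not change $T$, so it does not affect other batches.

\emph{Layers.} The largest label never increases, so the marginals in the new order of the batch are non-increasing. A layer is a maximal sequence of its blocks with the same marginal $\mu$. Each batch has at most $\theta+1$ layers. Let $Y_1,\dots,Y_g$ be a layer, and let $C'$ be the union of all blocks before it. When $Y_1$ is selected, all unselected blocks of the batch have label at most $\mu$. Thus,
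\[
g\mu=r(Y_1\cup\dots\cup Y_g\mid C')\le\sum_{i=1}^g r(Y_i\mid C')\le g\mu ,
\]
and the layer is skew over $C'$.
\end{proof}

\begin{lemma}\label{lem:order}
Let the ground set of a matroid of rank at most $k$ be partitioned into $k\ge2$ possibly empty parts. With $O(k/\log k)$ calls, we can compute some order of the parts together with all their marginals. If all parts are singletons, then $(2+o(1))k/\log k$ calls suffice.
\end{lemma}

\begin{proof}
If $k$ is below a suitable constant, we query all prefixes of an arbitrary order. Otherwise, let $\lambda$ be the least power of two with $\lambda\ge\log k$. Add fewer than $\lambda^6$ empty parts so that the number $k'=(1+o(1))k$ of parts is divisible by $\lambda^6$. Group them into $N=k'/\lambda^6$ blocks of $\lambda^6$ parts, and fix an order inside each block.

Apply Lemma~\ref{lem:layers} with $u=\delta=\lambda^4$. This takes $O(k/\lambda^2)$ calls, fixes the order of all parts, and produces $O(\lambda^{12})$ layers. There are at most $k/\lambda^8$ heavy blocks. We compute the marginals of their parts one by one, using at most $k/\lambda^2$ calls.

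Consider a layer, and let $C$ be the union of all blocks before it. By (F4), the marginals of the parts of a block $Y$ in this layer are the consecutive differences of the values $r(S\mid C)$, where $S$ ranges over the prefixes of $Y$. We know these values for $S=\emptyset$ and $S=Y$.

Put a complete binary tree on the parts of each block. We process its inner nodes top-down, one node per \emph{round}, simultaneously in all blocks of the layer. When we reach a node $v$, we know the values of the two prefixes that delimit its interval. Let $\rho_v$ be their difference. The unknown at $v$ is the increase over the left half of the interval, which is an integer in $[0,\rho_v]$. The sum of the current unknowns over any set $J$ of blocks of the layer costs one call. Namely, we query the union of $C$ and, for each block in $J$, the prefix ending at the middle of the current interval. By (F4), the answer is the desired sum plus a known number. So we can carry out each round using Lemma~\ref{lem:weigh}, with
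\[
p=\lfloor\log(k/\lambda^{20})\rfloor=(1-o(1))\log k .
\]

It remains to count bits. For a node $v$ of height $h\ge1$, we may take $\beta_v=h+\lfloor\rho_v/2^h\rfloor$, because $2^{\beta_v}\ge2^h(1+\lfloor\rho_v/2^h\rfloor)>\rho_v$. Over all layers there are at most $k'/2^h$ nodes of height $h$. Their values $\rho_v$ are sums of marginals of disjoint sets of parts, and hence add up to at most $k$. So the total number of bits is at most
\[
\sum_{h\ge1}\frac{(h+1)k'}{2^h}=3k' .
\]
There are $O(\lambda^{18})$ rounds in total. Together they take at most $6k'/p+O(\lambda^{18}2^p)=6k'/p+O(k/\lambda^2)$ calls.

If all parts are singletons, we instead process each block from left to right, one part per round. Each unknown marginal is $0$ or $1$, so there are at most $k'$ bits. The total number of calls is then $2k'/p+O(k/\lambda^2)=(2+o(1))k/\log k$.
\end{proof}

\begin{theorem}\label{thm:basis}
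A basis of any matroid on $m$ elements can be computed deterministically in polynomial time with $(2+o(1))m/\log m$ rank queries. If its rank $\rho$ is known, then $O(\varphi(m,d))$ queries suffice, for either choice of $d\in\{\rho,m-\rho\}$.
\end{theorem}

\begin{proof}
For the first bound, apply Lemma~\ref{lem:order} to the singletons. By (F1), the elements with marginal $1$ form a basis.

For the second bound, we may assume $d=\rho$ by (F3). If $d=0$, no query is needed. Otherwise, we maintain a spanning set $S$ and an integer $i$ with $|S|\le2^id$. We start with the ground set and $i=\lceil\log(m/d)\rceil$. While $i\ge1$, we split $S$ into $2d$ parts of size at most $2^{i-1}$ and apply Lemma~\ref{lem:order} to the restriction to $S$. We then discard the parts with marginal zero and decrease $i$ by one. At most $d$ parts remain, since the marginals sum to $d$. By induction along the order, they span every discarded part.

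At $i=0$, the set $S$ is spanning and has at most $d$ elements, so it is a basis. The number of queries is $\lceil\log(m/d)\rceil\cdot O(d/\log(2d))=O(\varphi(m,d))$. All steps take polynomial time, since $2^p\le k$ in Lemma~\ref{lem:order}.
\end{proof}

\subsection{Computing a maximum-weight basis}

The \emph{cells} are the nonempty sets in the sequence
\[
E_1\cap B_d,\quad E_1\setminus B_d,\quad E_2\cap B_d,\quad E_2\setminus B_d,\quad\dots
\]
For a cell $K$, let $C_K$ be the union of the earlier cells. Its \emph{error} is $d_K=|K|-r(K\mid C_K)$ if $K\subseteq B_d$, and $d_K=r(K\mid C_K)$ otherwise. Algorithm~\ref{alg:main} first computes all these errors and then solves each cell separately.

\begin{algorithm}[ht]
\caption{Find a maximum-weight basis with a rank oracle}\label{alg:main}
\DontPrintSemicolon
\KwIn{dirty basis $B_d$, weights, rank oracle of $\cM$}
Query $B_d$ and $F_1,\dots,F_\kappa$\;
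\lIf{$r(B_d)=|B_d|$ and $r(F_i)=|B_d\cap F_i|$ for all $i$}{\KwRet{$B_d$}}
Query the prefix ending with each maximal run of elements of $B_d$\;
For $X\in\{B_d,E\setminus B_d\}$, find the errors of the cells in $X$ by \emph{bisection}\;
For each cell $K$, find a basis $B_K$ of $\cM[K\mid C_K]$, using the variant of Theorem~\ref{thm:basis} with the best guarantee\;
\KwRet{$\bigcup_K B_K$}\;
\end{algorithm}

\begin{lemma}\label{lem:errors}
The errors of the cells inside $B_d$ sum to at most $\eta_R$. The errors of the other cells sum to at most $\eta_A$.
\end{lemma}

\begin{proof}
Let $B\in\cB^*$ and $D_j=E_j\cap B_d$. By (F2), $B\cap E_j$ is a basis of $\cM[E_j\mid P_{j-1}]$. Hence $|B\cap D_j|\le r(D_j\mid P_{j-1})$, and
\begin{align*}
|(B_d\setminus B)\cap E_j|&\ge|D_j|-r(D_j\mid P_{j-1}),\\
|(B\setminus B_d)\cap E_j|&\ge r(E_j\mid P_{j-1})-r(D_j\mid P_{j-1})=r(E_j\setminus B_d\mid P_{j-1}\cup D_j).
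\end{align*}
The right-hand sides are the errors of the two cells in $E_j$, or zero if the cell is absent. Sum over $j$ and minimize over $B$.
\end{proof}

\begin{theorem}\label{thm:upper}
Given $B_d\in\cB_d^*$ with unknown $\eta_A$ and $\eta_R$, Algorithm~\ref{alg:main} computes a maximum-weight basis of $\cM$ deterministically in polynomial time with
\[
O\bigl(1+\kappa+\Psi(E\setminus B_d,\eta_A)+\Psi(B_d,\eta_R)\bigr)
\]
calls. Moreover, the number of calls is at most
\begin{enumerate}
\item[(i)] $\kappa+1$ if $B_d\in\cB^*$,
\item[(ii)] $2\kappa+2+\eta_A\log\frac{8(n-r_d)}{\eta_A}+\eta_R\log\frac{8r_d}{\eta_R}$ for distinct weights, and
\item[(iii)] $(2+o(1))n/\log n$ for unit weights.
\end{enumerate}
\end{theorem}

\begin{proof}
If the test in Line~2 succeeds, then $B_d$ is independent, and every other element is spanned by the elements of $B_d$ that precede it. So $B_d$ is the greedy solution. Conversely, the test succeeds for $B_d\in\cB^*$ by (F2), which proves (i). The output in Line~6 is correct by (F1) and (F2).

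Lines~1 and~3 make at most $2\kappa+2$ calls. Afterwards, we know the rank of the prefix at the end of every run, and hence the total error of the cells in every run.

For Line~4, let $K_1,\dots,K_\ell$ be the cells in $X$. These are exactly the weight classes of $X$. Each partial sum $d_{K_1}+\dots+d_{K_i}$ costs one call: the earlier runs contribute known amounts, and the rank of $C_{K_i}\cup K_i$ gives the contribution of the current run. Take a balanced binary tree with leaves $K_1,\dots,K_\ell$. The total error at its root is known. At each inner node with positive total error, we spend one call to find the totals of its children. If no cell has positive error, we make no call. If $s\ge1$ cells do, the number of calls is at most
\begin{equation}\label{eq:bisect}
\sum_{i=0}^{\lceil\log\ell\rceil-1}\min\{2^i,s\}\ \le\ 2s+s\bigl(\lceil\log\ell\rceil-\lceil\log s\rceil\bigr)\ \le\ s\log\frac{8\ell}{s}.
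\end{equation}

Now all values $r(K\mid C_K)$ and $r(C_K)$ are known. The error $d_K$ is the rank of $\cM[K\mid C_K]$ or of its dual. So Line~5 makes $O(\varphi(|K|,d_K))$ calls for $K$, and none if $d_K=0$. By Lemma~\ref{lem:errors}, the errors of the cells in $X$ are feasible in~\eqref{eq:psi}, with $\eta=\eta_R$ for $X=B_d$ and $\eta=\eta_A$ for $X=E\setminus B_d$. This proves the main bound.

For distinct weights, every cell is a singleton of known marginal, and Line~5 needs no call. As $s\log(8\ell/s)$ is increasing for $s\le\ell$, inequality~\eqref{eq:bisect} gives (ii). For unit weights, there are at most two cells, and Lines~1--4 make $O(1)$ calls. A cell of size $m\le n/\log^2n$ costs $O(m)=o(n/\log n)$ calls. A larger one costs at most $(2+o(1))m/\log n$. This gives (iii).
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} match. Evaluating $\Psi$ gives the following special cases; see Appendix~\ref{app}.

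\begin{corollary}\label{cor:cases}
Fix $B_d$ and integers $0\le a\le n-r_d$ and $0\le b\le r_d$. For deterministic as well as randomized algorithms, the optimal worst-case number of calls on instances with $B_d\in\cB_d^*$, $\eta_A\le a$ and $\eta_R\le b$ is
\begin{enumerate}
\item[(i)] $\Theta\bigl(1+\varphi(n-r_d,a)+\varphi(r_d,b)\bigr)$ for unit weights,
\item[(ii)] $\Theta\bigl(1+\kappa+a\log\frac{2(n-r_d)}{a}+b\log\frac{2r_d}{b}\bigr)$ for distinct weights, and
\item[(iii)] $\Theta\bigl(\sum_{j=1}^L|E_j|/\log(|E_j|+1)\bigr)$ for arbitrary weights and unrestricted errors, that is, for $a=n-r_d$ and $b=r_d$.
\end{enumerate}
\end{corollary}

\section{Extensions and future work}\label{sec:future}

\subsection{Using more than the dirty basis}

Theorem~\ref{thm:lower} shows that, in the worst case, knowing all of $\cM_d$ saves at most a constant factor over knowing only $B_d$. For particular dirty matroids, however, the term $\kappa$ can be avoided.

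Let $n=2t\ge4$, let $e_1,\dots,e_n$ have strictly decreasing weights, and let $\cM=\cM_d$ be the direct sum of the parallel pairs $\{e_{2i-1},e_{2i}\}$. Then $B_d$ consists of the elements with odd index, and $\kappa=t$. Label the pairs by distinct strings of $\lceil\log t\rceil$ bits. Query $B_d$ and, for each position and each bit value, the union of the pairs with that value at that position. The answers certify that $B_d$ is independent and that every queried set $S$ is spanned by $B_d\cap S$. So the unique circuit in $B_d\cup\{e_{2i}\}$ lies in every queried set containing $e_{2i}$, and hence in $\{e_{2i-1},e_{2i}\}$. This certifies optimality with $2\lceil\log t\rceil+1$ calls. We leave open how the optimal number of calls for $\cM=\cM_d$ depends on the structure of $\cM_d$.

\subsection{Special classes of matroids}

The algorithm applies to all matroids, but the weighted lower bounds use nested matroids, which are in general not graphic. For example, we do not know whether a minimum spanning tree of an unknown graph with $n$ edges of known distinct weights can be found with $o(n)$ rank queries. For general matroids with distinct weights, the deterministic worst case lies between $0.69n$ and $n$, and we leave its exact value open.

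\appendix
\section{Proofs omitted from Section~\ref{sec:upper}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:weigh}]
We treat the unknowns in groups and spend $2^p$ sums on each group. To form a group, go through the nonempty sets $A\subseteq\{1,\dots,p\}$. Assign unused unknowns to $A$ until their lengths $\beta_i$ add up to at least $|A|$, or until none is left. Every group but the last has total length at least $\sum_A|A|=p2^{p-1}$. So we use at most $2^p(\beta/(p2^{p-1})+1)=2\beta/p+2^p$ sums.

Fix a group, and let $A_i$ be the set to which $x_i$ is assigned. Let $\sigma_i\le|A_i|-1$ be the total length of the unknowns assigned to $A_i$ before $x_i$. There are $2^{|A_i|-1}$ sets $U\subseteq A_i$ with $|A_i\setminus U|$ even. Let $\mathcal U_i$ consist of $2^{\sigma_i}$ of them. For each $T\subseteq\{1,\dots,p\}$, we ask for the sum $y_T$ of all $x_i$ in the group with $T\cap A_i\in\mathcal U_i$.

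For a nonempty set $A$, consider the coefficient of $x_i$ in $\sum_{T\subseteq A}(-1)^{|A\setminus T|}y_T$. If $A\not\subseteq A_i$, it is zero, because toggling a fixed element of $A\setminus A_i$ pairs up terms of opposite sign. If $A=A_i$, it is $2^{\sigma_i}$. We process the sets $A$ by non-increasing size. When we reach $A$, all $x_i$ with $A_i\supsetneq A$ are known. We thus obtain $\sum_{i:A_i=A}2^{\sigma_i}x_i$. The unknowns assigned to $A$ occupy disjoint ranges of the binary expansion of this number, so we can read them off.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Since $\Psi(X,\eta)$ is non-decreasing in $\eta$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimum is $\Theta(1+\kappa+\Psi(E\setminus B_d,a)+\Psi(B_d,b))$.

We first show that $\varphi$ is monotone in its second argument up to a constant factor. Let $1\le d\le d'\le m$ and $t=d'/d$. Then $\log(2m/d)\le(1+\log t)\log(2m/d')$ and $\log(d'+1)\le(1+\log t)\log(d+1)$. Hence,
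\begin{equation}\label{eq:mono}
\varphi(m,d)\le\frac{(1+\log t)^2}{t}\,\varphi(m,d')=O(\varphi(m,d')).
\end{equation}

For (i), we have $\kappa\le1$. For $1\le\eta\le|X|$, we have $\Psi(X,\eta)=1+\max_{1\le d\le\eta}\varphi(|X|,d)$. The claim follows from~\eqref{eq:mono}.

For (ii), all classes are singletons and $\varphi(1,1)=1$. So for $\eta\le|X|$, we have $\Psi(X,\eta)=\max_{s\le\eta}s\log(4|X|/s)=\eta\log(4|X|/\eta)$.

For (iii), take $d_j=m_j$ in~\eqref{eq:psi}. A cell $K\subseteq E_j$ then contributes $|K|/\log(|K|+1)\ge|K|/\log(|E_j|+1)$, and summing over all cells gives the lower bound. Conversely, $x/\log(x+1)$ is increasing and at least $1$ for $x\ge1$. By~\eqref{eq:mono}, a cell $K\subseteq E_j$ therefore contributes $O(|E_j|/\log(|E_j|+1))$ for every value of its error. The remaining terms satisfy $\kappa\le L$ and $s\log(2\ell/s)\le2\ell\le2L$, and $L$ is at most the stated sum.
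\end{proof}

\end{document}
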